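# FILTERED LANCZOS ITERATIONS WITHOUT REORTHOGONALIZATION FOR REGULAR SPECTRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial filters shorten the Lanczos basis needed to compute a large invariant subspace, but this basis is normally still reorthogonalized. This paper asks how many reorthogonalizations a filter can save. We seek the lowest $k$ eigenpairs of a symmetric $n\times n$ matrix, with $k$ proportional to $n$. The eigenvalues are assumed to have inverse polynomial gaps and to follow a known analytic counting function to within $D\le\sqrt n$ indices. The starting vector has components of at least inverse polynomial size. We construct a filter of degree $O(\log n)$ that needs no reorthogonalization. With $O(D\log n)$ bits, and for any fixed $\theta>0$, at most $(1+\theta)k$ steps of the three-term recurrence give a semiorthogonal basis containing the wanted eigenvectors to inverse polynomial accuracy. We also prove lower bounds for worst-case errors in Paige's model, with between $C\log n$ and $n^{o(1)}$ bits, for filters that keep the wanted eigenvalues apart at working precision. Semiorthogonality costs $n^{1-o(1)}$ reorthogonalizations if the filter has a plateau and its degree is at most a small power of $n$. The same holds for filters of degree $o(\log n)$ that have a monotone flank at the cut-off and converge within $n/3$ steps.

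**Key words.** Lanczos algorithm, polynomial filtering, partial reorthogonalization, finite precision, discrepancy

**AMS subject classifications.** 65F15, 65F50, 65G50, 41A10

## 1. Introduction.

Electronic structure calculations, among other applications, call for all eigenvectors of a symmetric matrix $A$ whose eigenvalues lie below a cut-off $\tau$. When there are many of them, the Lanczos algorithm spends most of its time keeping its basis orthogonal. Saad [16, sections 3.1, 3.2, and 4.2] proposed to run it on $p(A)$, where $p$ approximates a base filter made of flat pieces joined by smooth bridges. He regards reorthogonalization as indispensable, and he attributes the savings to its lower cost and lower frequency. Later implementations [1, 8, 12] also reorthogonalize. The question addressed here is how far the choice of $p$ can lower this frequency.

Paige [15] showed that orthogonality is lost in the direction of converged Ritz vectors. The difficulty is therefore that some eigenpairs converge long before the others. Our remedy is to give up the flat part of the filter and make the wanted eigenpairs converge together. If about $nF(\lambda)$ eigenvalues lie below $\lambda$, we take

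$$p(\lambda)\approx\cos\big(\pi nF(\lambda)/N\big)$$

on the lowest $N$ eigenvalues, where $N$ is slightly larger than the number wanted. These eigenvalues are then mapped close to Chebyshev points.

Section 2 bounds the need for reorthogonalization, from above and from below, in terms of the distance from the filtered eigenvalues to Chebyshev points. Section 3 applies these bounds to separated spectra that closely follow an analytic counting function. For such spectra, and with the precision stated in Theorem 3.1, degree $O(\log n)$ removes reorthogonalization altogether. Theorem 3.2 gives the lower bounds described in the abstract, and Corollary 3.3 specifies a class of filters in which the order $\log n$ is optimal. Proposition 3.4 shows that a smooth limiting density alone is not enough. All lower bounds concern worst-case errors in the model of section 2.1.

Several ingredients are known. In exact arithmetic, Scott [17] delayed all convergence to the last step by choosing the starting vector, and Kuijlaars [11] explained why eigenvalues distributed like Chebyshev points are found late. Grcar [9] and Simon [18] tracked the loss of orthogonality by three-term recurrences. The closest finite precision work is that of Chen and Trogdon [4], who build on Knizhnerman [10]. They prove stability when the relevant orthogonal polynomials stay moderate, and they verify this for regular spectra when the number of steps is much smaller than $n$. Section 2.2 is a variant of these arguments. What is new is the use of a filter to preserve stability until a fixed fraction of the spectrum has converged, together with lower bounds on the number of reorthogonalizations. Other approaches give up orthogonality [5] or orthogonalize against a compressed basis [3].

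## 2. Filtering and loss of orthogonality.

In this section $B$ is a real symmetric matrix of order $n\ge4$ with $\|B\|\le1$. It has eigenvalues $y_i$ and orthonormal eigenvectors $u_i$. For a polynomial $r$, $\|r\|_\infty$ is the maximum of $|r|$ on $[-1,1]$. The letters $c,C$ denote positive constants that may change from line to line.

**2.1. The Lanczos process with rounding errors.** Let $q_1=v$ be a unit vector, and put $q_0=0$ and $\beta_1=0$. Step $j$ has *precision* $\eta$ if it returns $\alpha_j$, $\beta_{j+1}\ge0$, and $q_{j+1}$ such that

$$\beta_{j+1}q_{j+1}=Bq_j-\alpha_jq_j-\beta_jq_{j-1}+f_j,\tag{1}$$

$$\|f_j\|\le\eta,\qquad |q_{j+1}^Tq_{j+1}-1|\le\eta,\qquad \beta_{j+1}|q_j^Tq_{j+1}|\le\eta.\tag{2}$$

This is Paige's model [14] of the floating point algorithm, with the error in applying $B$ included in $f_j$. Up to a constant factor and an additive $O(\log n)$, $\log(1/\eta)$ is the number of bits. We write $Q_j=[q_1,\dots,q_j]$, and $T_j$ is the usual $j\times j$ tridiagonal matrix.

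A *reorthogonalization* after step $j$ replaces $q_j,q_{j+1}$ by the last two vectors in the exact Gram–Schmidt orthonormalization of $q_1,\dots,q_{j+1}$. This is an error-free version of the operation used in [9, 18]. A *strategy* may reorthogonalize whenever it wishes, using all computed quantities to decide. It must do so when semiorthogonality fails, that is, when

$$\|Q_j^Tq_{j+1}\|>\sqrt\eta/4.$$

For a given $m$, let $R$ be the least number of reorthogonalizations that a strategy can guarantee while generating $q_1,\dots,q_m$, against all errors allowed by (1)–(2).

**2.2. A stability estimate.** We begin with an identity that will be used for both $Q_j$ and $Q_j^TQ_j$.

LEMMA 2.1. *Let $T=T_j$, let $S$ be symmetric, and suppose that $\|S\|,\|T\|\le1+j^{-2}$ and $SX-XT=xe_j^T+E$. If $\deg r\le j$ and $\rho$ is the coefficient of $y^j$ in $r$, then*

$$\|r(S)Xe_1-Xr(T)e_1-\rho\,\beta_2\cdots\beta_j\,x\|\le Cj^2\|E\|_F\|r\|_\infty .$$

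*Proof.* Expand $r$ in monomials and use $S^hX-XT^h=\sum_{a+b=h-1}S^a(SX-XT)T^b$. The number $e_j^TT^be_1$ vanishes for $b<j-1$ and equals $\beta_2\cdots\beta_j$ for $b=j-1$. This accounts for $xe_j^T$. In the eigenbases of $S$ and $T$, each entry of $E$ is multiplied by a divided difference of $r$. By Markov's inequality and the Chebyshev bound for growth outside $[-1,1]$, these divided differences are at most $Cj^2\|r\|_\infty$. ∎

PROPOSITION 2.2. *Suppose that*

$$\|r\|_\infty\le M\|r(B)v\|\qquad\text{whenever }\deg r<m.\tag{3}$$

*Let $\zeta=C_0m^3M\eta$, where $C_0$ is a sufficiently large absolute constant, and assume that $\zeta\le1/(20m^2)$. Then any $m$ steps of precision $\eta$, without reorthogonalization, give $\beta_2,\dots,\beta_m>0$ and*

$$\|Q_m^TQ_m-I\|_F\le\zeta,\qquad\|Q_m^TBQ_m-T_m\|_F\le3\zeta.$$

*In addition, $\|r(B)v-Q_mr(T_m)e_1\|\le\zeta\|r(B)v\|$ whenever $\deg r<m$.*

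*Proof.* We use induction on $j\le m$ and omit the subscript $j$. Suppose that $W=Q^TQ$ satisfies $\|W-I\|_F\le\zeta$. With $E_0=[f_1,\dots,f_j]$ and $h=\beta_{j+1}Q^Tq_{j+1}$, we have

$$BQ-QT=\beta_{j+1}q_{j+1}e_j^T-E_0,\qquad Q^TBQ=WT+he_j^T-Q^TE_0.\tag{4}$$

The matrix $Q^TBQ-T$ is symmetric, and $|h_j|\le\eta$. Its lower triangular part therefore shows that

$$\|Q^TBQ-T\|_F\le\sqrt2\,\big(\zeta\|T\|+3\sqrt j\,\eta\big).$$

Since $\|Q^TBQ\|\le1+\zeta$, we obtain $\|T\|\le1+4\zeta\le1+j^{-2}$ and $\|Q^TBQ-T\|_F\le3\zeta$.

Symmetry also gives $TW-WT=he_j^T-e_jh^T+E_0^TQ-Q^TE_0$. Let $U$ be the strictly upper triangular part of $W$. The matrix $TU-UT$ is upper triangular, and its diagonal entries are at most $2\eta$ in modulus by (2). Comparing strictly upper triangular parts yields

$$TU-UT=he_j^T+E_1,\qquad\|E_1\|_F\le C\sqrt j\,\eta.\tag{5}$$

Now let $j<m$, let $\chi$ be the characteristic polynomial of $T$, and put $b=\beta_2\cdots\beta_{j+1}$. Since $\chi(T)=0$, Lemma 2.1 applied to (4) and (5) gives

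$$\|\chi(B)v-bq_{j+1}\|\le Cj^{5/2}\eta\|\chi\|_\infty,\qquad b\|Q^Tq_{j+1}\|\le Cj^{5/2}\eta\|\chi\|_\infty.$$

The first inequality and (3) imply $\|\chi\|_\infty\le3Mb$. Hence $b>0$, and the second gives $\|Q^Tq_{j+1}\|\le Cm^{5/2}M\eta$. This bound holds for every earlier column as well, so $\|Q_{j+1}^TQ_{j+1}-I\|_F\le\zeta$, which completes the induction. The last assertion follows from Lemma 2.1 with $j=m$ and $\rho=0$, together with (3). ∎

**2.3. Spectra that need no reorthogonalization.** To exploit this estimate, we need a value of $m$ that is large enough for convergence and for which $M$ is still moderate. In the next theorem the eigenvalues may be listed in any order.

THEOREM 2.3. *Let $k\le N\le n$, $D\ge1$, $0<\kappa\le1$, $0<g\le n^{-2}$, and $0<\epsilon<1$. Assume that*

(a) *$\big|\frac N\pi\arccos y_i-i\big|\le D$ for $i\le N$;*

(b) *$y_i-y_j\ge\kappa$ for $i\le k$ and $j>N$;*

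(c) *$|u_i^Tv|\ge g$ for $i\le N$, and $|y_i-y_j|\ge g$ for $i<j\le N$.*

*Put $K=D\log(1/g)+\log(1/\epsilon)$. There are a constant $C_\kappa$, depending only on $\kappa$, and an integer $m\le N+C_\kappa K$ with the following property. If $\log(1/\eta)\ge C_\kappa K$, then any $m$ steps of precision $\eta$, without reorthogonalization, give*

$$\|Q_m^TQ_m-I\|\le\frac{\sqrt\eta}4,\qquad\|Q_m^TBQ_m-T_m\|\le\sqrt\eta,\qquad\max_{i\le k}\operatorname{dist}(u_i,\operatorname{span}Q_m)\le\epsilon.\tag{6}$$

*In particular, $R=0$.*

*Proof.* Let $\ell(y)=\prod_{i\le N}2(y-y_i)$, and let $\ell_i$ be the same product without its $i$th factor. For fixed $y\in[-1,1]$, consider $h(t)=\log\max\{2|y-\cos t|,g\}$ on $[0,\pi]$. Its total variation is at most $2\log(4/g)$. Its mean lies in $[0,C\sqrt g]$, because $\log(2|y-\cos t|)$ has mean zero and the set $\{t:|y-\cos t|\le x\}$ has measure $O(\sqrt x)$.

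By (a), the number of indices $i\le N$ with $\arccos y_i\le t$ differs from $Nt/\pi$ by at most $D+1$. Integration by parts gives $|\sum_{i\le N}h(\arccos y_i)|\le CD\log(1/g)$. In view of (c), there is thus $L=CD\log(1/g)\ge\log(n/g)$ such that

$$\|\ell\|_\infty\le e^L,\qquad\|\ell_i\|_\infty\le e^L,\qquad|\ell_i(y_i)|\ge e^{-L}.\tag{7}$$

Put $y_*=\min_{i\le k}y_i$ and $|r|_*=\|\ell(B)r(B)v\|$. This seminorm involves only the $y_j$ with $j>N$. Let $r_0,r_1,\dots$ be its monic orthogonal polynomials, up to and including the first one of seminorm zero. Their zeros lie in $[-1,y_*-\kappa]$. Let $t$ be the first index for which

$$|r_t|_*\le\delta\,r_t(y_*),\qquad\text{where }\delta=\epsilon\kappa ge^{-L},$$

and set $m=N+t\le n$.

For $i\le k$, the polynomial

$$w_i=\frac{\ell_i\,r_t}{(u_i^Tv)\,\ell_i(y_i)\,r_t(y_i)}$$

has degree $m-1$. The vector $w_i(B)v-u_i$ has components only along the $u_j$ with $j>N$. For those $j$ we have $|\ell_i(y_j)|\le|\ell(y_j)|/(2\kappa)$. Since $r_t(y_i)\ge r_t(y_*)$, it follows that

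$$\|w_i(B)v-u_i\|\le\epsilon/2.\tag{8}$$

Next, expand a polynomial $r$ of degree less than $t$ in the basis $r_0,\dots,r_{t-1}$. By the choice of $t$, the coefficient of $r_s$ is at most $|r|_*/(\delta r_s(y_*))$ in modulus. Since $\|r_s\|_\infty\le2^s$ and $r_s(y_*)\ge\kappa^s$,

$$|r(y_*)|\le\frac t\delta|r|_*,\qquad\|r\|_\infty\le\frac t\delta\Big(\frac2\kappa\Big)^t|r|_*.\tag{9}$$

If $t\ge1$, apply the first inequality to the Chebyshev polynomial of degree $t-1$ for the interval $[y_*-\kappa-2,\,y_*-\kappa]$. The result is $(1+\kappa)^{t-1}\le2ne^L/\delta$, so $t\le C_\kappa K$.

Finally, let $\deg w<m$ and $\|w(B)v\|\le1$. Write $w=w_0+\ell r$, where $\deg w_0<N$ and $\deg r<t$. Lagrange's formula, (c), and (7) give $\|w_0\|_\infty\le e^{3L}$. Hence $|r|_*\le1+e^{3L}$, and (9) shows that (3) holds with $\log M\le C_\kappa K$.

After increasing $C_\kappa$, the assumption on $\eta$ gives $\zeta\le\sqrt\eta/4\le\epsilon/(20n^2)$ in Proposition 2.2. That proposition and (8) prove (6). ∎

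**2.4. Counting reorthogonalizations.** We now show that large departures from a condition of type (a) must be paid for. We use the following discrepancy theorem. Its first bound is due to Erdős and Turán [7] and its second to Blatt [2]; see also Totik [19].

THEOREM 2.4 (see [2, 7]). *Let $\chi$ be monic of degree $\nu\ge2$, with simple zeros $\cos t_i$, where $0\le t_1<\dots<t_\nu\le\pi$. Suppose that $\|\chi\|_\infty\le2^{-\nu}e^L$ and that $|\chi'|\ge2^{-\nu}e^{-L}$ at every zero, where $L\ge\log\nu$. Then*

$$\max_i|\nu t_i/\pi-i|\le C\min\{\sqrt{\nu L},\,L\log\nu\}.$$

From now on in this section, $y_1\ge\dots\ge y_n$. The *convergence step* is the first $m\ge k$ at which the $k$ largest Ritz values of the exact Lanczos process are within $n^{-2}$ of $y_1,\dots,y_k$. Under the assumptions below, it exists and is at most $n$.

THEOREM 2.5. *Let $\eta\le n^{-2}$. Assume that $|u_i^Tv|\ge\eta$ for all $i$, that $y_i-y_{i+1}\ge\eta$ for $i<k$, and that every point of $[0,\pi]$ is within $\Delta$ of some $\arccos y_i$. Let $m$ be the convergence step, and put $G=(R+1+m\Delta)\log(1/\eta)$. Then*

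$$\Gamma:=\max_{i\le k}\Big|\frac m\pi\arccos y_i-i\Big|\le C\min\{\sqrt{mG},\,G\log n\}.\tag{10}$$

*Proof.* The case $m\le2$ is trivial. Throughout the proof, $q_j,\alpha_j,\beta_j$ denote the exact quantities, so $|\alpha_j|\le1$ and $\beta_j\le1$.

*Transfer matrices.* First, $\beta_{j+1}\ge\eta^3$ for $1\le j<m$. Indeed, $x=Q_j^Tu_i$ satisfies $\|x\|\ge\eta$ and $\|(T_j-y_iI)x\|\le\beta_{j+1}$. If $\beta_{j+1}<\eta^3$, then $y_1,\dots,y_k$ would be within $\eta^2$ of $k$ distinct Ritz values. By interlacing, the process would have converged at step $j$.

For $1\le j<m$, define

$$S_j(y)=\begin{pmatrix}(y-\alpha_j)/\beta_{j+1}&-\beta_j/\beta_{j+1}\\1&0\end{pmatrix}.$$

Then $\|S_j(y)\|\le4\eta^{-3}$ on $[-1,1]$. Let $\varphi_{a,b}$ be the $(1,1)$ entry of $S_b\cdots S_{a+1}$, with $\varphi_{a,a}=1$ and $\varphi_{a,a-1}=0$. For $b>a$,

$$S_b\cdots S_{a+1}=\begin{pmatrix}\varphi_{a,b}&\varphi_{a+1,b}\\ \varphi_{a,b-1}&\varphi_{a+1,b-1}\end{pmatrix}\begin{pmatrix}1&0\\0&-\beta_{a+1}/\beta_{a+2}\end{pmatrix}.\tag{11}$$

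The polynomials $P_j=\varphi_{0,j}$ satisfy $q_{j+1}=P_j(B)v$.

For each $i$, the vectors $X_j=(u_i^Tq_{j+1},u_i^Tq_j)^T$ satisfy $X_j=S_j(y_i)X_{j-1}$. Let $l_i$ be the first $j\in\{1,\dots,m-1\}$ with $\|X_j\|\le\eta^2$, and let $l_i=m$ if there is none. Call a set of consecutive steps $\{a,\dots,b\}\subset\{1,\dots,m-1\}$ *critical* if, for some $i$,

$$a>l_i\qquad\text{and}\qquad|\varphi_{a,b}(y_i)|\ge\eta^{-1/2}.$$

*Each critical set forces a reorthogonalization.* Consider such a set and write $l=l_i$. Let $z$ be the unit vector in the direction of $Q_lQ_l^Tu_i$. The Lanczos relation gives $\|(B-y_iI)Q_lQ_l^Tu_i\|=\beta_{l+1}\|X_l\|$. Hence $\|(B-y_iI)z\|\le\eta$. Also, $z\perp q_j$ for $j\ge a$.

Put $c_a=0$ and $c_{j+1}=\xi\varphi_{a,j}(y_i)$ for $a\le j\le b$, where $\xi>0$ is chosen so that $\max_j|c_j|=\sqrt\eta$. Then $\xi\le\eta$.

Suppose that the two vectors entering step $a$ are exact. Until the strategy reorthogonalizes, let step $j\ge a$ return the exact coefficients and the vector $\tilde q_{j+1}=q_{j+1}+c_{j+1}z$. The errors in (1) are

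$$f_a=\beta_{a+1}\xi z,\qquad f_j=-c_j(B-y_iI)z\quad(j>a).$$

Moreover, $\|\tilde q_{j+1}\|^2=1+c_{j+1}^2$ and $\tilde q_j^T\tilde q_{j+1}=c_jc_{j+1}$. Thus (2) holds.

Even if this construction has been used before, the stored matrix $\tilde Q_j$ equals $Q_j$ times a unit upper triangular matrix, and its columns are within $\sqrt\eta$ of the exact ones. When $|c_{j+1}|=\sqrt\eta$, we therefore have

$$\|\tilde Q_j^T\tilde q_{j+1}\|=\sqrt\eta\,\|\tilde Q_j^Tz\|\ge\sqrt\eta\,(1-\sqrt{n\eta})\ge\sqrt\eta/2.$$

So the strategy must reorthogonalize after one of the steps $a,\dots,b$. Doing so restores the last two vectors to their exact values. We then let the steps be exact until the next chosen critical set begins.

Consequently, there are at most $R$ pairwise disjoint critical sets. Choosing disjoint sets greedily by their right endpoints produces at most $R$ steps that meet every critical set.

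*Growth of the polynomials.* Mark these steps, step 1, and the multiples of $\lfloor1/(2\Delta)\rfloor+1$. At most $R+1+2m\Delta$ steps are marked. Let $a,\dots,b$ be consecutive unmarked steps. We claim that

$$\|S_b(y_i)\cdots S_a(y_i)\|\le\eta^{-C}\qquad\text{for every }i.\tag{12}$$

For the steps $j<l_i$, both $\|X_{j-1}\|$ and $\|X_j\|$ lie in $[\eta^2,1]$. Use positively oriented orthonormal frames whose first vectors are the normalized $X_j$. In these frames $S_j(y_i)$ is upper triangular, with diagonal entries

$$\frac{\|X_j\|}{\|X_{j-1}\|}\qquad\text{and}\qquad\frac{\beta_j\|X_{j-1}\|}{\beta_{j+1}\|X_j\|}.$$

Products of consecutive diagonal entries telescope and are at most $\eta^{-2}$ and $\eta^{-5}$, respectively. The product of these matrices thus has entries of modulus at most $4n\eta^{-10}$.

For the other steps, put $a'=\max\{a,l_i+1\}$. At most two of them have index at most $a'$. If $b>a'$, the entries of the remaining product $S_b\cdots S_{a'+1}$ are at most $\eta^{-7/2}$ in modulus. This follows from (11), since $\{a,\dots,b\}$ contains no critical set. The claim is proved.

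The entries of $S_b\cdots S_a$ have degree at most $1/(2\Delta)$. Bernstein's inequality in the variable $\arccos y$ shows that each has sup norm at most twice its largest modulus at the $y_i$. Multiplying (12) over the unmarked runs and including the marked steps, we obtain

$$\|P_j\|_\infty\le e^{CG}\qquad(j<m).$$

*Location of the Ritz values.* Let $\nu=m-1$, and let $\chi=bP_\nu$ be monic. The extremal properties of orthogonal and Chebyshev polynomials give

$$b=\|\chi(B)v\|\le2^{1-\nu}\le\|\chi\|_\infty\le be^{CG}.$$

At a zero of $P_\nu$, the Christoffel–Darboux formula gives $\beta_mP_\nu'P_{\nu-1}=\sum_{j<\nu}P_j^2\ge1$, so $|P_\nu'|\ge e^{-CG}$ there. Theorem 2.4 therefore applies with $L=CG$.

By interlacing, passing from step $m-1$ to step $m$ changes the discrepancy by $O(1)$. The same is true when the first $k$ Ritz values are replaced by $y_1,\dots,y_k$, because $m\le n$ and

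$$|\arccos x-\arccos y|\le\pi\sqrt{|x-y|}.\tag{13}$$

This proves (10). ∎

## 3. Applications and extensions.

We now take $B=p(A)$ and ask which polynomials can satisfy these conditions.

**3.1. Regular spectra.** Fix a continuous function $F$ on $[0,1]$ with $F(0)=0$, $F(1)=1$, and $F'>0$ on $(0,1)$. Assume that $F^2$ extends analytically to a complex neighborhood of $[0,1)$, and let $s$ be the order of its zero at the origin. This allows the Weyl behavior $F(\lambda)\sim c\lambda^{s/2}$. Fix also $\gamma\ge2$ and $0<\tau'<\tau<\sigma<1$. Constants may now depend on these data, and $n$ is sufficiently large.

Let $A$ have eigenvalues $\lambda_1<\dots<\lambda_n$ and orthonormal eigenvectors $u_i$. Let $\bar\lambda_i$ be the point of $[0,1]$ nearest to $\lambda_i$. For $1\le D\le\sqrt n$, we call $(A,v)$ *$D$-regular* if every point of $[0,1]$ is within $n^{-1/\gamma}$ of an eigenvalue and

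$$|nF(\bar\lambda_i)-i|\le D,\quad|\lambda_i-\bar\lambda_i|\le(D/n)^{2/s},\quad\lambda_{i+1}-\lambda_i\ge n^{-\gamma},\quad|u_i^Tv|\ge n^{-\gamma}.\tag{14}$$

The wanted eigenvalues are those not exceeding $\tau$. Their number is $k=nF(\tau)+O(D)$.

Let $J$ be the smallest interval containing $[0,1]$ and the spectrum. A *filter* is a real polynomial with $p(J)=[-1,1]$ such that, on $J$, $p\ge p(\tau)$ to the left of $\tau$ and $p\le p(\tau)$ to the right. We use three further terms.

- The filter has a *plateau* if $p\ge\cos(\pi F(\tau')/2)$ on $[0,\tau']$. This includes every filter that is sufficiently close to 1 there, which is the aim of the low-pass design in [16, section 3.1].
- It has a *flank* if it decreases on $[\tau',\tau]$ and $p\ge p(\tau')$ on the part of $J$ to the left of $\tau'$. Ripples elsewhere are allowed.
- It is *resolving* if $p(\lambda_1),\dots,p(\lambda_k)$ are at mutual distances of at least $\eta$.

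**3.2. The base filter function.** Condition (a) of Theorem 2.3 suggests the base filter

$$\psi(\lambda)=\cos^2\frac{\pi F(\lambda)}{2F(\sigma)}.$$

It is an entire function of $F^2$, and it decreases from 1 to 0 on $[0,\sigma]$. Beyond $\sigma$ it rises again, so it must be cut off. We do this by the standard device of multiplying by a binomial tail.

Choose $\sigma'\in(\sigma,1)$ with $F(\sigma')-F(\sigma)<F(\sigma)-F(\tau)$. Then $\psi$ increases on $[\sigma,\sigma']$ and $\psi(\sigma')<\psi(\tau)$. Choose $\rho>0$ so that $\psi$ is analytic near $[-\rho,\sigma']$. Let $x(\lambda)$ be the increasing affine map of $[-\rho,1+\rho]$ onto $[0,1]$, and put $x_0=x((\sigma+\sigma')/2)$. In the following algorithm, $h$ is a sufficiently large fixed integer.

ALGORITHM 3.1. *Lanczos iteration with a matched filter of degree at most $d$.*

1. Set $\nu=\lfloor d/(h+1)\rfloor$. Let $\psi_\nu$ be the Chebyshev expansion of $\psi$ on $[-\rho,\sigma']$, truncated at degree $\nu$.
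2. Set $\Theta(\lambda)=\sum_{0\le j\le h\nu x_0}\binom{h\nu}{j}x(\lambda)^j(1-x(\lambda))^{h\nu-j}$.
3. Draw $\xi$ uniformly from $[0,n^{-2}]$, and set $p_0(\lambda)=\Theta(\lambda)\psi_\nu(\lambda)-\xi\lambda$.
4. Let $p$ be the increasing affine rescaling of $p_0$ for which $p(J)=[-1,1]$.
5. Run the three-term Lanczos recurrence on $p(A)$, starting from $v$.

The polynomial $\Theta$ is one of the Hermite bridges of [16, section 2.5], used here as a multiplier on the whole interval.

THEOREM 3.1. *Let $(A,v)$ be $D$-regular, let $d\ge C$ and $0<\epsilon<1$, and put*

$$K=(D+ne^{-cd})\log n+\log(1/\epsilon).$$

*Suppose that $\log(1/\eta)\ge CK$. With probability at least $1-1/n$, Algorithm 3.1 produces a resolving filter with a flank, and there is $m\le nF(\sigma)+CK$ such that every run of precision $\eta$ satisfies (6) with $B=p(A)$. In particular, $d=\lceil C\log n\rceil$ gives $K=O(D\log n+\log(1/\epsilon))$.*

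*Proof.* By analyticity, $\psi_\nu-\psi$ and its derivative are $O(e^{-c\nu})$ on $[-\rho,\sigma']$. The Chebyshev growth bound gives $|\psi_\nu|\le Ce^{C\nu}$ on $[-\rho,1+\rho]$.

On this larger interval $0\le\Theta\le1$. Hoeffding's inequality gives $1-\Theta\le e^{-ch\nu}$ to the left of $\sigma$ and $\Theta\le e^{-ch\nu}$ to the right of $\sigma'$. Fix $h$ so that this decay dominates the growth of $\psi_\nu$. With $\delta=e^{-cd}+(D/n)^2$, we obtain

$$\begin{aligned}&p_0=\psi+O(\delta),\quad p_0'=\psi'+O(\delta)&&\text{on }[-\rho,\sigma],\\&-C\delta\le p_0(\lambda)\le\psi(\min\{\lambda,\sigma'\})+C\delta&&\text{on }[\sigma,1+\rho].\end{aligned}\tag{15}$$

For the derivative we applied Markov's inequality to $(1-\Theta)\psi_\nu$.

At negative points of $J$ we have $\psi=1+O((D/n)^2)$ by (14). The endpoints of $p_0(J)$ are therefore $O(\delta)$ and $1+O(\delta)$, and $p=2p_0-1+O(\delta)$ on $J$. Since $d\ge C$ and $n$ is large, $\delta$ is below any prescribed constant. By (15), $p$ decreases on a fixed neighborhood of $[\tau',\tau]$. It exceeds $p(\tau')$ to the left of this neighborhood and is below $p(\tau)$ to the right. Thus $p$ is a filter with a flank.

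We now check the assumptions of Theorem 2.3 for $y_i=p(\lambda_i)$ and $N=\lfloor nF(\sigma)\rfloor$. For $i\le N$,

$$y_i=\cos\frac{\pi F(\bar\lambda_i)}{F(\sigma)}+O(\delta).$$

This holds also when $\lambda_i>\sigma$, since then $F(\bar\lambda_i)\le F(\sigma)+D/n$ and both sides are $-1+O(\delta)$. The argument of the cosine is $\pi i/N+O(D/n)$. By (13), condition (a) holds with $Cn\sqrt\delta$ in place of $D$.

For $i\le k$ we have $p_0(\lambda_i)\ge\psi(\tau)-C\delta$. For $j>N$ we have $F(\bar\lambda_j)\ge F(\sigma)-D/n$, and so $p_0(\lambda_j)\le\psi(\sigma')+C\delta$. This gives (b) with $\kappa=\psi(\tau)-\psi(\sigma')$.

Finally, take $g=n^{-\gamma-5}$. For a given pair $i\ne j$, the values of $\xi$ with $|p_0(\lambda_i)-p_0(\lambda_j)|<g$ fill an interval of length at most $2gn^\gamma$. The union over all pairs has probability at most $1/n$. Outside this union (c) holds, and $p$ is resolving because $\eta\le g$. Theorem 2.3 completes the proof. ∎

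Since $\sigma$ may be fixed arbitrarily close to $\tau$, degree $\lceil C\log n\rceil$ and inverse polynomial $\epsilon$ give $m\le(1+\theta)k$ for any fixed $\theta>0$. The basis then costs $O(k\log n)$ products with $A$ and $O(k)$ inner products. Forming the Ritz vectors explicitly is a separate cost.

**3.3. Plateau filters and filters of low degree.** The next result explains why both the shape and the degree of the filter matter.

THEOREM 3.2. *Let $(A,v)$ be $D$-regular and let $\eta\le n^{-\gamma}$. Let $p$ be a resolving filter of degree $d$, and let $m$ be the convergence step for $B=p(A)$.*

(i) *If $p$ has a plateau and $d\le n^c$, then $(R+n^{1-c})\log(1/\eta)\ge cn$.*

(ii) *If $p$ has a flank, $d\le c\log n$, and $m\le n/3$, then $(R+n^{1-c})\log(1/\eta)\ge ne^{-Cd}$.*

*Proof.* Parametrize $J$ affinely by $\cos t$, $0\le t\le\pi$. By regularity and (13), every $t$ is within $n^{-3c}$ of the parameter of an eigenvalue, for a suitable $c>0$. The Bernstein–Szegő inequality says that $\arccos p$ is $d$-Lipschitz in $t$, and its range is $[0,\pi]$. Hence Theorem 2.5 applies with $\Delta=dn^{-3c}$. In both cases it gives

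$$(R+n^{1-c})\log(1/\eta)\ge\Gamma^2/(Cn).\tag{16}$$

For (i), let $i=nF(\tau')+O(D)$ be the number of eigenvalues in $[0,\tau']$. The $i$th largest eigenvalue of $B$ satisfies $\arccos y_i\le\pi F(\tau')/2$. Since $m\le n$, we get $\Gamma\ge nF(\tau')/2-O(D)$, and (16) gives the result.

For (ii), put $\mu=\pi n/m\in[3\pi,C]$ and $w=p-\cos(\mu F)$. Let $\omega$ be the maximum of $|w|$ on $[\tau',\tau]$. When $\lambda_i$ lies in this interval, $p(\lambda_i)$ is the $i$th largest eigenvalue of $B$. Hence $|w(\lambda_i)|\le\pi(\Gamma+D)/m$. Since $|w'|\le Cd^2$ there,

$$\omega\le C\Gamma/n+Cd^2n^{-1/\gamma}.\tag{17}$$

Let $\lambda^*=F^{-1}(2/3)$, which exceeds $\tau$ because $k\le m\le n/3$. The function $w$ is analytic and bounded by $e^{Cd}$ on a fixed complex neighborhood of $[\tau',\lambda^*]$. The two-constants theorem gives $|w|\le e^{Cd}\omega^c$ on $[\tau',\lambda^*]$.

At $\lambda_0=F^{-1}(2m/n)\in(\tau,\lambda^*]$ the cosine has returned to 1, whereas $p(\lambda_0)\le p(\tau)$. Moreover, $3\pi F(\tau)\le\mu F(\tau)\le3\pi/2$. Thus

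$$w(\lambda_0)\le\cos(\mu F(\tau))-1+\omega\le-c+\omega.$$

It follows that $\omega\ge e^{-Cd}$. If $d\le c\log n$ with $c$ small, the last term of (17) is less than half of this bound. Hence $\Gamma\ge ne^{-Cd}$, and (16) completes the proof. ∎

COROLLARY 3.3. *Let $F(\tau)<1/3$, let $(A,v)$ be $D$-regular, and suppose that $CD\log n\le\log(1/\eta)\le n^{o(1)}$. Among resolving filters with a flank whose convergence step is at most $n/3$, the least degree for which $R=0$ is of exact order $\log n$. Those of degree $o(\log n)$ have $R\ge n^{1-o(1)}$.*

*Proof.* The lower bounds follow from Theorem 3.2(ii). For the upper bound, apply Theorem 3.1 with $F(\sigma)<1/3$, $d=\lceil C\log n\rceil$, and $\epsilon=n^{-3}$. The exact process is one of the runs that it covers. By (6) and the Courant–Fischer theorem, its first $k$ Ritz values have errors $O(\sqrt k\,\epsilon)$. Its convergence step is therefore at most the $m\le n/3$ of that theorem. ∎

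**3.4. Independent eigenvalues.** The precision in Theorem 3.1 depends on $D$, and not only on the smoothness of $F$. Some dependence of this kind is unavoidable.

PROPOSITION 3.4. *Let $\lambda_i=\sin^2(\pi t_i/2)$, where $t_1<\dots<t_n$ are the ordered values of $n$ independent uniform points in $[0,1]$. With probability tending to one, the following holds for every $\eta\le n^{-2}$ and every unit $v$ with $\min_i|u_i^Tv|\ge\eta$. Each resolving filter with a flank and of degree $d\le n^{1/4}$ satisfies, at its convergence step,*

$$(R+d\log n)\log(1/\eta)\ge\frac c{\log n}\sqrt{\frac n{d+\log n}}.$$

*Proof.* With probability tending to one, the points $t_i$ leave no gap in $[0,1]$ longer than $C\log n/n$. As above, this gives $m\Delta\le Cd\log n$.

Put $P(t)=p(\sin^2(\pi t/2))$, and let $J_0$ be the middle half of the $t$-interval that corresponds to $[\tau',\tau]$. On $J_0$, the functions

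$$X(t)=\#\{i:t_i\le t\}-nt,\qquad Y(t)=\frac m\pi\arccos P(t)-nt$$

differ by at most $\Gamma+1$. The critical points of $Y$ satisfy $m^2P'^2=\pi^2n^2(1-P^2)$, an equation of degree at most $2d$ in $\cos\pi t$. So on $J_0$, either $Y$ is constant or it has at most $2d$ critical points.

Divide $J_0$ into $H=\lceil C(d+\log n)\rceil$ equal cells. Call a cell a *peak* if $X$ rises by at least $\sqrt{n/H}$ over its first half and falls by at least as much over its second half. For a Poisson process of rate $n$ these events are independent, and each has probability at least a positive constant by the central limit theorem. For $C$ large, Chernoff's bound shows that there are at most $2d$ peaks with probability at most $n^{-2}$. Conditioning on a total of $n$ points multiplies this probability by $O(\sqrt n)$, so a union bound covers all $d\le n^{1/4}$.

There is consequently a peak on which $Y$ is monotone. This forces $2(\Gamma+1)\ge\sqrt{n/H}$, and the second bound in (10) gives the result. ∎

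## 4. Examples.

In both examples $v$ is a random unit vector independent of $A$. The last condition in (14) then holds with probability tending to one.

**4.1. Equispaced eigenvalues.** For $\lambda_i=i/n$ we have $F(\lambda)=\lambda$ and $D=1$. Take $\eta=n^{-C}$, which corresponds to $O(\log n)$ bits. Every resolving plateau filter of degree at most $n^c$ needs $\Omega(n/\log n)$ reorthogonalizations in the worst case. The filter of degree $O(\log n)$ built from $\cos^2(\pi\lambda/(2\sigma))$ needs none.

**4.2. The Gaussian orthogonal ensemble.** Scale the matrix so that its limiting spectrum is $[0,1]$. Then $F'(\lambda)=\frac8\pi\sqrt{\lambda(1-\lambda)}$ and $s=3$. Eigenvalue rigidity [6, Theorem 2.2] gives the required locations with $D=(\log n)^{O(\log\log n)}$, and the smallest gap is at least $n^{-O(1)}$ by [13]. Both statements hold with probability tending to one. Thus $n^{o(1)}$ bits suffice to obtain the lowest $k$ eigenvectors, for any fixed ratio $k/n<1$, to inverse polynomial accuracy in a basis that is never reorthogonalized.

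## 5. Conclusion.

For regular spectra, and at the precision stated in Theorem 3.1, polynomial filtering can reduce the frequency of reorthogonalization to zero. The appropriate base filter follows the eigenvalue counting function and has no flat part. Within the class of Corollary 3.3, logarithmic degree is both necessary and sufficient.

The results are asymptotic. We have not optimized the constants or run numerical tests, so no claim is made about double precision. The construction treats the lowest eigenvalues and requires $F$ to be known. The lower bounds concern worst-case errors and strategies that maintain semiorthogonality, and they do not apply to methods such as [5]. It remains to be seen how much of the gain survives when $F$ is estimated, for example by the stochastic eigenvalue counts of [16, section 3.4].
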